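# Three Lines Make the Mean Squared Error Infinite: Moments of the Maximum Likelihood Camera Pose from Points and Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pose estimators that combine points and lines are compared by their mean squared error (MSE), with maximum likelihood (ML) as the benchmark. We ask for which numbers $n$ of points and $m$ of lines the ML estimate has a finite MSE at all. For a map in general position and Gaussian noise of any positive level, it does exactly when $m\le1$, or $m=2$ and $n\ge2$. For $m\le2$ we determine every finite moment of the translation estimate. Its tail index is $6-m$ when $n\ge4$, and it takes the fractional value $7/2$ for three points and two lines. Once three lines are present, no number of points makes the MSE finite. If the scene is also required to lie in front of the camera, then with positive probability no ML estimate exists. Finally, we show that the best tail index of any stable solver is $2(n+m)-2-\min(m,3)$, and we attain it by a linear-time clipping step. Infinite MSE is therefore unavoidable for exactly two problems, P3L and P1P2L.

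## I. Introduction

### A. Background

The perspective-$n$-point-and-line (PnPL) problem asks for the pose of a calibrated camera from images of known 3D points and lines. Zeng et al. [1] place both kinds of features in one likelihood by putting Gaussian noise on the image points and on the endpoints of the image segments. They allow every configuration with $n+m\ge3$. They define efficiency through the limit of the covariance matrix, report MSEs down to the minimal cases, and observe that adding lines to points lowers the Monte Carlo MSE.

These comparisons presuppose a finite second moment. Convergence in distribution does not provide one, because translations form a noncompact set. Since the model in [1] lets $n$ and $m$ vary separately, it raises a natural question: *which mixtures of points and lines give the ML estimate a finite MSE?* The answer shows that the two kinds of features behave very differently, although each supplies two equations.

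### B. Related work

**PnP, PnL, and PnPL problems:** Statistical work on these problems concerns weighting, consistency, and limiting covariances [1]–[3]. Algebraic work concerns minimal solvers, degenerate configurations, and global optimality [4]–[7]. Higher-order analyses of geometric ML expand the error in powers of the noise level [8]. To our knowledge, none of these results decides whether the moments of a pose estimate exist.

**Estimators without moments:** Anderson [9] showed that the orthogonal regression slope has no finite moments. The closest work to ours is that of Chernov [10], who proved the same for the center and radius of a fitted circle. We borrow his idea of examining data whose best fit is near the boundary of the parameter space. In econometrics, Kinal [11] counted the moments of $k$-class estimators, and Fuller [12] modified an ML estimator so that its moments exist. Our clipping step is in Fuller's spirit.

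For circles, a single curvature parameter passes through zero. For cameras, a whole family of rotations can explain the same image at infinity. This family changes with $m$, and it determines the tail index. We describe it using inverse distance, a standard coordinate in SLAM [13].

### C. Main results

The contributions are as follows.

(i) For $m\le2$, we find the exact tail index of the ML translation estimate for every $n$ (Theorem 1).

(ii) For $m\ge3$, we prove that its MSE is infinite for every $n$. Under the positive-depth constraint, the minimizer escapes to infinity with positive probability (Theorem 2).

(iii) We find the best tail index among all stable solvers and attain it by an $O(n+m)$ post-processing step (Theorem 3).

## II. Preliminaries

### A. Notations

For $x\in\mathbb R^3$, let $\pi(x)=(x_1,x_2)/x_3$ and let $x_{1:2}$ denote its first two coordinates. For $p\in\mathbb R^2$, let $p^h=(p,1)$. The matrix $J$ rotates the plane by a right angle. Positive constants $c,C$ may change between occurrences. They depend on the map, the true noise-free data, and the noise levels.

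### B. Tail index

A random variable $D\in[0,\infty]$ has *tail index* $\alpha$ if, for all large $T$,
$$cT^{-\alpha}\le \mathbb P(D>T)\le T^{-\alpha}(\log T)^C .$$
In that case $\mathbb E D^k<\infty$ for $0<k<\alpha$, and $\mathbb ED^k=\infty$ for $k\ge\alpha$.

### C. Two standard facts

Ehresmann's theorem states that a proper smooth submersion is locally a product. We also use a volume bound. On a fixed ball about the origin, the set where $k$ linear functionals of bounded norm are all at most $\varepsilon$ in absolute value has volume at least $c\varepsilon^k$, for small $\varepsilon$.

## III. Problem formulation

### A. Point and line projection models

The map consists of points $X_1,\dots,X_n$ and lines $L_j=P_j+\mathbb Rd_j$, $j=1,\dots,m$, with $\|d_j\|=1$ and $n+m\ge3$. A pose $(R,t)$ sends $X_i$ to $\pi(RX_i+t)$. It sends $L_j$ to the image line $\ell_j$ with homogeneous coordinates $(RP_j+t)\times Rd_j$. We only consider poses for which these images are defined. A pose is *physical* if a fixed, finite, nonempty set of scene points, including all $X_i$, has positive depth. The true pose is physical.

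The data $y\in\mathbb R^{2n+4m}$ consist of image points $x_i$ and endpoints $p_{j1},p_{j2}$. The noise-free endpoints are unknown points of the true line $\ell_j$. Points and endpoints carry independent noise with laws $\mathcal N(0,\sigma_p^2I)$ and $\mathcal N(0,\sigma_l^2I)$, where $\sigma_p,\sigma_l>0$.

### B. ML problem

Put $\omega_p=\sigma_p^{-2}$ and $\omega_l=\sigma_l^{-2}$. Maximizing the likelihood over the unknown endpoints leaves the cost
$$F=\omega_p\sum_i\|x_i-\pi(RX_i+t)\|^2+\omega_l\sum_{j,k}\operatorname{dist}^2(p_{jk},\ell_j).\tag{1}$$
This is the objective of [1], with the line weights evaluated at the running pose. The *unconstrained* problem minimizes $F$ over all poses. The *constrained* problem minimizes it over physical poses.

A minimizer need not exist or be unique. We therefore let $D(y)\in[0,\infty]$ be any measurable choice of a limit point of $\|t\|$ along a minimizing sequence. This includes $D=\|\hat t^{\rm ML}\|$ whenever a minimizer exists. Rotation errors are bounded, so the MSE is finite if and only if $\mathbb ED^2<\infty$.

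Moving the world origin changes $D$ by a bounded amount. If $m\ge1$, we take $P_1=0$. If $m\ge2$, we take $P_1,P_2$ on the common perpendicular of $L_1,L_2$, and write
$$P_2=he,\qquad \|e\|=1,\qquad h>0,\qquad g_j=d_j\times e\quad(j=1,2).$$

**Assumption 1 (General position).** The lines are pairwise skew, and the following conditions hold.

- If $m\le1$, the first $\min(n,4)$ points are affinely independent. If $m=1$, then $X_1,X_2,L_1$ are not coplanar.
- If $m=2$, any $\min(n,4)$ of the following vectors in $\mathbb R^n$ are linearly independent: $\mathbf 1$, $\mathbf e=(e\cdot X_i)_i$, $\mathbf g_1=(g_1\cdot X_i)_i$, and $\mathbf g_2=(g_2\cdot X_i)_i$.
- If $m\ge3$, no $d_j$ with $j\ge3$ is parallel or orthogonal to $e$. Let $\bar d_j$ be the normalized projection of $d_j$ onto $e^\perp$. Then $\bar d_3$ is neither parallel nor orthogonal to any other $\bar d_j$.

Almost every map satisfies Assumption 1, and we impose it throughout.

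## IV. Cameras at infinity

Write $t=w/s$ with $\|w\|=1$, so that $|s|=1/\|t\|$. An *extended pose* is a tuple $(R,w,s,N_1,\dots,N_m)$, with unit vectors $N_j$, such that
$$N_j\cdot Rd_j=0,\qquad N_j\cdot(w+sRP_j)=0.\tag{2}$$
Its image points are $\pi(w+sRX_i)$, and its image lines have homogeneous coordinates $N_j$. This defines $F$ also at $s=0$. Reversing $(w,s)$ or any $N_j$ leaves the image unchanged. Let $\mathcal I_0$ be the set of extended poses with $s=0$.

**Lemma 1.** *The set $\mathcal I_0$ is a compact manifold of dimension five. For some $s_0>0$, the extended poses with $|s|\le s_0$ form a smooth product $\mathcal I_0\times[-s_0,s_0]$, whose second coordinate is $s$. Every extended pose with $w_3>0$ and $0\le s\le cw_3$ is a limit of physical poses.*

Appendix A contains the proof. We write $\partial_s$ for differentiation in this product.

Consider a point of $\mathcal I_0$ with $w_3>0$. All its image points equal $\bar x=\pi(w)$, and all its image lines pass through $\bar x$. Let $\nu_j$ be the unit normals of these lines, and put $\xi=(\bar x,\nu_1,\dots,\nu_m)$. Define
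$$r_i=x_i-\bar x,\qquad \rho_{jk}=\nu_j\cdot(p_{jk}-\bar x),\qquad \tau_{jk}=J\nu_j\cdot(p_{jk}-\bar x).$$
The cost depends only on $\xi$:
$$F_0(\xi)=\omega_p\sum_i\|r_i\|^2+\omega_l\sum_{j,k}\rho_{jk}^2 .$$

Factor the differential of $\pi$ at $w$ as $SO$, where $S$ is symmetric positive definite and $O$ has orthonormal rows. We may replace $R$ by $U=OR$, which ranges over all $2\times3$ matrices with orthonormal rows. With $\hat\nu_j=S\nu_j/\|S\nu_j\|$, the cameras at infinity that produce $\xi$ form the *fiber*
$$Z(\xi)=\{U:\hat\nu_j^\top Ud_j=0\text{ for all }j\}.$$
Note that $Z(\xi)=-Z(\xi)$. Define
$$f_i=\omega_pSr_i,\qquad \eta_j=\omega_l\|S\nu_j\|(\rho_{j1}+\rho_{j2}),$$
$$W(U)=\sum_if_i^\top UX_i+\sum_j\eta_j\hat\nu_j^\top UP_j .$$

We have $\pi(w+sRX)=\bar x+sSUX+O(s^2)$, and line $j$ passes through the image of $P_j$. Expanding (1) therefore gives, on $\mathcal I_0$,
$$-\tfrac12S\nabla_{\bar x}F_0=\sum_if_i+\sum_j\eta_j\hat\nu_j,\qquad \partial_sF=-2W(U)+\nabla F_0\cdot\partial_s\xi.\tag{3}$$

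Equation (3) suggests the answer. Without lines, a camera at infinity can be optimal only if $W$ vanishes on all $2\times3$ matrices, which imposes up to six conditions on the data. Each line shrinks the fiber and removes a condition. With three lines, the fiber is typically finite.

## V. Moments of the ML estimate

**Theorem 1.** *Let $m\le2$. In both the constrained and the unconstrained problem, $D$ has the following tail index $\alpha$.*

| | $m=0$ | $m=1$ | $m=2$ |
|---|---|---|---|
| $n=1$ | – | – | $2$ |
| $n=2$ | – | $3$ | $3$ |
| $n=3$ | $4$ | $4$ | $7/2$ |
| $n\ge4$ | $6$ | $5$ | $4$ |

Appendices B and C prove the upper and lower tail bounds.

The value $7/2$ comes from data in which the two image lines nearly coincide. If the angle between them is $\beta$, one of the four conditions on $W$ is weakened by a factor $\beta^2$. It then follows from the other three whenever $|\beta|\le T^{-1/2}$.

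**Theorem 2.** *Let $m\ge3$ and $n\ge0$.*

*(a) In the constrained problem, there is a nonempty open set of data on which every minimizing sequence has $\|t\|\to\infty$. Thus, with positive probability, no ML estimate exists.*

*(b) In the unconstrained problem, $\mathbb P(D>T)\ge cT^{-2}$ for large $T$. If $(n,m)=(0,3)$, then $\mathbb P(D>T)\ge cT^{-1}$.*

Appendix D contains the proof. The two theorems together answer our question.

**Corollary 1.** *In either problem, the ML estimate has finite MSE if and only if $m\le1$, or $m=2$ and $n\ge2$.*

**Remark 1.** The constants in the lower bounds contain the Gaussian density at data whose features are nearly concurrent. They are minute when the scene spans many noise standard deviations. Corollary 1 is therefore compatible with the Monte Carlo results of [1] and with asymptotic normality. However, it shows that for $m\ge3$ the ML estimate has no covariance matrix, so an efficiency claim for it can only concern its limiting distribution. We do not determine the moments of the one-step estimator of [1].

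## VI. Stable solver design

We now ask how much of this behavior is forced by the geometry. A *solver* is a measurable map from data to poses. Let $F_+^*(y)$ be the infimum of (1) over physical poses. Call a solver *stable* if, for every $K$, there are $C,\delta>0$ such that its output satisfies
$$F\le CF_+^*(y)\quad\text{for almost every }y\text{ with }\|y\|\le K,\ F_+^*(y)\le\delta.$$
Thus nearly noise-free data must be fitted with a proportionally small residual.

Stable solvers exist, since one can select a physical pose with $F\le2F_+^*$. This fails only where $F_+^*=0$ is not attained. Such data lie on the frontier of the semialgebraic set of noise-free data, which is a null set.

Any solver can be followed by a *clipping step* with a parameter $\lambda>0$.

1. Compute the camera center $\tilde c=-\tilde R^\top\tilde t$ and the cost $\tilde F$ of its output.
2. Choose the line whose direction is closest to $\pm\tilde c$, and let $P$ be its point $P_j$. If $m=0$, take $P=0$.
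3. If $\tilde F>0$ and $\|\tilde c-P\|>\lambda/\sqrt{\tilde F}$, move the center straight toward $P$ until its distance from $P$ is $\lambda/\sqrt{\tilde F}$. Keep the rotation.

This takes $O(n+m)$ time and leaves every exact solution unchanged.

**Theorem 3.** *Let $\kappa=2(n+m)-2-\min(m,3)$, and let $T$ be large.*

*(a) Every stable solver satisfies $\mathbb P(\|\hat t\|>T)\ge cT^{-\kappa}$.*

*(b) Every solver followed by clipping satisfies $\mathbb P(\|\hat t\|>T)\le T^{-\kappa}(\log T)^C$.*

*(c) Clipping preserves stability.*

Appendix E contains the proof. For P3P, P2P1L, P1P2L, and P3L, the values of $\kappa$ are $4,3,2,1$. For $n+m\ge4$, we have $\kappa\ge3$.

**Corollary 2.** *A stable solver with finite MSE exists if and only if $(n,m)\notin\{(0,3),(1,2)\}$.*

**Remark 2.** Suppose that $n+m\to\infty$ with bounded maps, that $\tilde c=O_p(1)$, and that $\tilde F=O_p(n+m)$. With $\lambda=n+m$, clipping is inactive with probability tending to one. It therefore preserves any limiting distribution of the solver, while making its MSE finite whenever $n+m\ge4$.

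## VII. Conclusion

We determined exactly when the ML pose from points and lines has a finite MSE. We also found its tail index for $m\le2$ and the optimal tail index of stable solvers for all $(n,m)$. Two matters remain open. For the unconstrained problem with $m\ge3$, we proved only a lower tail bound, so the existence of the mean is undecided except for P3L. Maps with parallel or intersecting lines fall outside Assumption 1 and may have other indices.

## Appendix A: Proof of Lemma 1

At $s=0$, we claim that the $2m$ constraints (2) have independent differentials in $(R,w,N_1,\dots,N_m)$. If $Rd_j\ne\pm w$, varying $N_j$ alone changes its two constraints arbitrarily. At most one $j$ has $Rd_j=\pm w$, because the lines are skew. Its two constraints can be changed independently by varying $R$ and $w$. This proves the claim.

Hence $\mathcal I_0$ has dimension $3+2+2m-2m=5$, and $s$ is a proper submersion near $\mathcal I_0$. Ehresmann's theorem gives the product.

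If $0<s\le cw_3$, all depths are positive and $(N_j)_{1:2}\neq0$. The extended pose is then a physical pose, unless the camera center lies on a map line. It can lie on only one, and we may move it slightly off that line within the plane with normal $N_j$. Points with $s=0$ are limits of points with $s>0$. ∎

## Appendix B: Upper bound in Theorem 1

Put $\varepsilon=1/T$. Here $\lesssim$ hides a power of $\log T$, and $\Gamma$ denotes such a power. We may assume $\|y\|\le\log T$, since the complementary probability decays faster than every power of $T$. Note that $n\ge1$.

**Step 1: Approximate optimality at infinity.** Let $F^*$ be the infimum of the problem. Comparison with the true pose gives $F^*\lesssim1$. If $D>T$, some pose has $|s|<\varepsilon$ and $F\le F^*+\varepsilon^2$. Its image of $X_1$ has norm $\lesssim1$, so we can choose signs with $w_3\gtrsim1$.

Where $w_3\gtrsim1$ and $|s|\le cw_3$, the denominators in $F$ are $\gtrsim1$. For the lines, this follows from $N_j\perp w+sRP_j$. The first two derivatives of $F$ are therefore $\lesssim1$ there.

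Project the pose to $\mathcal I_0$ using Lemma 1, and let $\xi$ belong to the projection. Put
$$G=\|\nabla F_0(\xi)\|,\qquad\gamma=\max_{U\in Z(\xi)}|W(U)|.$$
Taylor's formula and (3) give
$$F^*\ge F_0(\xi)-\Gamma\varepsilon(G+\gamma)-\Gamma\varepsilon^2.\tag{4}$$

For $m\le2$, every fiber is nonempty; explicit elements for $m=2$ appear in Step 2. By Lemma 1, every value of $F_0$ is thus at least $F^*$. A gradient step gives $F^*\le F_0(\xi)-G^2/\Gamma$.

Suppose $\gamma$ exceeds $G$ by a sufficiently large power of $\log T$. Since $Z(\xi)=-Z(\xi)$, we can choose $U$ with $W(U)=\gamma$. Then $\partial_sF\le-\gamma$, and a step to $s=\gamma/\Gamma>0$ gives $F^*\le F_0(\xi)-\gamma^2/\Gamma$. In all cases, $F^*\le F_0(\xi)-(G+\gamma)^2/\Gamma$. Together with (4), this yields
$$G+\gamma\lesssim\varepsilon.\tag{5}$$

**Step 2: Linear conditions on the residuals.** If $m\ge1$, rotate the plane so that $\hat\nu_1=(1,0)$. Write $f_i=(a_i,b_i)$, and let $u,u'$ be the rows of $U$. By (3) and (5), both coordinates of $\sum f_i+\sum\eta_j\hat\nu_j$ are $\lesssim\varepsilon$.

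If $m=0$, then $\gamma$ is comparable to $\|\sum a_iX_i\|+\|\sum b_iX_i\|$. If $m=1$, the only restriction on $U$ is $u\perp d_1$, and $\gamma$ is comparable to $\|d_1\times\sum a_iX_i\|+\|\sum b_iX_i\|$. Including the two coordinates above, Assumption 1 gives $2\min(n,4)$ and $3+\min(n,4)$ independent linear functionals, respectively. Each count equals $\alpha+2$. So (5) confines $(a,b,\eta)$ to a volume $V\lesssim\varepsilon^{\alpha+2}$.

If $m=2$, write $\hat\nu_2=(\cos\beta,\sin\beta)$ and define
$$\begin{aligned}
\Lambda_1&=a\cdot\mathbf1+\eta_1+\eta_2\cos\beta,&\Lambda_2&=b\cdot\mathbf1+\eta_2\sin\beta,\\
\Lambda_3&=a\cdot\mathbf e+\eta_2h\cos\beta,&\Lambda_4&=b\cdot\mathbf g_2,\\
\Lambda_5&=(b\cos\beta-a\sin\beta)\cdot\mathbf g_1,&\Lambda_6&=(b\cdot\mathbf e+\eta_2h\sin\beta)\sin\beta .
\end{aligned}$$
The fiber contains the matrices with rows
$$(e,\ \pm g_2)\quad\text{and}\quad(e\cos\beta\mp g_1\sin\beta,\ \ e\sin\beta\pm g_1\cos\beta).$$
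On these, $W$ equals $\Lambda_3\pm\Lambda_4$ and $\Lambda_3\cos\beta+\Lambda_6\pm\Lambda_5$. Hence all six $\Lambda_k$ are $\lesssim\varepsilon$ in absolute value.

Put $z=|\sin\beta|$. We bound the volume $V(\beta)$ by restricting the variables in succession. In each case $\Lambda_1$ restricts $\eta_1$ last, and for $n\ge2$ we fix $\eta_2$ first.

- For $n=1$, restrict $b$ by $\Lambda_4$, then $\eta_2$ by $\Lambda_2$, then $a$ by $\Lambda_3$. This gives $V\lesssim\varepsilon^3\min(1,\varepsilon/z)$.
- For $n=2$, restrict $b$ by $\Lambda_2,\Lambda_4$, then $a$ by $\Lambda_3,\Lambda_5$. This gives $V\lesssim\varepsilon^4\min(1,\varepsilon/z)$.
- For $n\ge3$, restrict $b$ by $\Lambda_2,\Lambda_4,\Lambda_6$, then $a$ by $\Lambda_3,\Lambda_5$. This gives $V\lesssim\varepsilon^6/z^2$.
- For $n\ge3$ and $z\le1/2$, we may instead restrict $a$ by $\Lambda_3$, then $b$ by $\Lambda_2,\Lambda_4,\Lambda_5$. This gives $V\lesssim\varepsilon^5$. If $n\ge4$, then $\Lambda_6$ further restricts $b$ and contributes a factor $\min(1,\varepsilon/z)$.

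The averages of these bounds over an $\varepsilon$-grid of angles $\beta$ are $\lesssim\varepsilon^4,\varepsilon^5,\varepsilon^{11/2},\varepsilon^6$ for $n=1,2,3$ and $n\ge4$, respectively. Each equals $\varepsilon^{\alpha+2}$.

**Step 3: Summation over $\xi$.** Cover the possible $\xi$ by an $\varepsilon$-grid of $\lesssim\varepsilon^{-2-m}$ points, with $\beta$ as one coordinate when $m=2$. The functionals in Step 2 and $\nabla F_0$ have Lipschitz constants $\lesssim1$ in $\xi$. Their bounds therefore hold at some grid point.

Fix a grid point and put $\rho_j^\pm=\rho_{j1}\pm\rho_{j2}$. Use $(a,b,\eta,\rho^-,\tau)$ as affine coordinates for $y$. The Jacobian and its inverse are $\lesssim1$. The derivative of $F_0$ in the angle of $\nu_j$ is
$$\omega_l\big[\rho_j^+(\tau_{j1}+\tau_{j2})+\rho_j^-(\tau_{j1}-\tau_{j2})\big].\tag{6}$$
It confines $\rho_j^-$ to an interval of length $\lesssim\min(1,\varepsilon/|\tau_{j1}-\tau_{j2}|)$. Integrating over $\tau_{j1},\tau_{j2}$ gives a factor $\lesssim\varepsilon$ for each line. Since the density of $y$ is bounded,
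$$\mathbb P(D>T)\lesssim\varepsilon^{-2-m}\,\varepsilon^m\,\varepsilon^{\alpha+2}=\varepsilon^\alpha.\qquad∎$$

## Appendix C: Lower bound in Theorem 1

The density of $y$ is bounded below on compact sets, so it suffices to bound volumes near one data vector. We set this up for all $m$.

Take $\bar x=0$, and take $\nu_j=(1,0)$ for $j\le\min(m,2)$. If $m\ge3$, choose a matrix $U_0$ with rows $(e,u'_0)$, and take $\nu_j\perp U_0d_j$ for $j\ge3$. These $\nu_j$ have nonzero second coordinate, because $e\cdot d_j\neq0$. Call the resulting configuration $\xi_0$. Define the *base data* $y_0$ by
$$x_i=0,\qquad p_{j1}=J\nu_j=-p_{j2}.$$
Let $Z_0\subset\mathcal I_0$ be the fiber over $\xi_0$. If $m\ge2$, each of its matrices has first row $\pm e$.

**Lemma 2.** *For $y$ sufficiently near $y_0$, every pose of sufficiently small cost lies in any prescribed neighborhood of $Z_0$, up to the sign changes described in Section IV.*

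*Proof.* Consider data tending to $y_0$ and poses whose costs tend to zero. Suppose $t$ stays bounded along a subsequence. In the limit, all transformed map points lie on the optical axis, and the transformed line $j$ lies in the plane with normal $(\nu_j,0)$.

For $m=0$, this makes the points collinear. For $m=1$, it makes $X_1,X_2,L_1$ coplanar. For $m\ge2$, it makes $L_1,L_2$ coplanar. Each contradicts Assumption 1, so $s\to0$. Any limit of $w$ lies on the optical axis, by a point or by lines 1 and 3. Passing to the limit in (2) finishes the proof. ∎

Call $y_0$ *regular* if, near $Z_0$, the map from $\mathcal I_0$ to $\xi$ is a submersion onto a submanifold $\Xi$ of dimension $2+\min(m,3)$. For $m\le3$, the set $\Xi$ is open. For $m\le2$, regularity holds because the constraints $u\cdot d_j=0$ have independent differentials in $U$ on $Z_0$.

**Lemma 3.** *Let $y_0$ be regular. Data near $y_0$ have smooth coordinates $(\xi,\tau,r)$, where $\xi$ is the minimizer of $F_0$ in $\Xi$ near $\xi_0$. The residual vector $r=(r_i,\rho_{jk})$ ranges near zero in a $\kappa$-dimensional linear space depending on $(\xi,\tau)$.*

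*At each point of the fiber over $\xi$, the derivative $\partial_sF$ is a linear functional of $r$ with bounded norm. Let $\tilde\gamma$ be the maximum of $|\partial_sF|$ over that fiber. Then all extended poses near $Z_0$ satisfy*
$$F\ge F_0(\xi)-\tilde\gamma|s|+cs^2,\tag{7}$$
*and $D\ge c/\tilde\gamma$ in both problems.*

*Proof.* By Lemma 1 and Ehresmann's theorem, a neighborhood of $Z_0$ is a product of $\Xi$, $Z_0$, and an interval in $s$. We first show that, at $y_0$ and each point of $Z_0$, the differential of the residuals in $(\xi,s)$ is injective.

A vector in its kernel fixes every $\nu_j$ to first order, since the endpoints are distinct. It also satisfies
$$\dot{\bar x}+\dot sUX_i=0,\qquad\nu_j\cdot(\dot{\bar x}+\dot sUP_j)=0 .$$
Suppose $\dot s\neq0$. For $m=0$, the points would be collinear. For $m=1$, a nonconstant affine function would vanish on $X_1,X_2,L_1$. For $m\ge2$, lines 1 and 2 would give $h=0$. Hence $\dot s=0$. Then $\dot{\bar x}=0$, by a point or by lines 1 and 3.

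The residuals vanish on $Z_0$, so the Hessian of $F$ in $(\xi,s)$ is positive definite there. By compactness, it remains uniformly positive definite for nearby data and poses. The implicit function theorem gives the smooth minimizer $\xi(y)$, and Taylor's formula gives (7).

For fixed $(\xi,\tau)$, the first derivatives of the residuals do not depend on $r$. Thus $\partial_sF$ is linear in $r$, and stationarity on $\Xi$ imposes $\dim\Xi$ independent linear equations on $r$. Their solution space has dimension $2(n+m)-\dim\Xi=\kappa$. The formulas $x_i=\bar x+r_i$ and $p_{jk}=\bar x+\rho_{jk}\nu_j+\tau_{jk}J\nu_j$ give the smooth inverse of the coordinate map.

Finally, Lemma 1 gives $F^*\le F_0(\xi)$. By Lemma 2 and (7), every minimizing sequence has $\limsup|s|\le\tilde\gamma/c$. ∎

It remains to show that $\{\tilde\gamma\le C\varepsilon\}$ has volume at least $c\varepsilon^\alpha$. Since $\Xi$ is open, (3) gives $\tilde\gamma=2\gamma$. The vanishing of (6) determines $\rho_j^-$. Thus $r$ is parametrized by those $(a,b,\eta)$ with $\sum f_i+\sum\eta_j\hat\nu_j=0$.

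For $m\le1$, Step 2 of Appendix B shows that $\gamma$ is controlled on this space by $\alpha$ linear functionals. The volume bound of Section II applies.

For $m=2$ and small $\beta\ne0$, we claim that
$$\gamma\le C\max_{3\le k\le6}|\Lambda_k|.\tag{8}$$
Take $U\in Z(\xi)$ and write $u=u_ee+u_gg_1$. The second constraint reads $(u\cos\beta+u'\sin\beta)\cdot d_2=0$, so $|u_g|\le C|\sin\beta|$. Orthogonality of the rows then gives $|u'\cdot e|\le C|\sin\beta|$. The vector $u'+u_g\cot\beta\,g_1$ is orthogonal to $d_2$, so it equals $(u'\cdot e)e+u''g_2$ with a bounded scalar $u''$. Therefore
$$W(U)=u_e\Lambda_3+u''\Lambda_4-\frac{u_g}{\sin\beta}\Lambda_5+\frac{u'\cdot e}{\sin\beta}\Lambda_6,$$
which proves (8). Recall that now $\Lambda_1=\Lambda_2=0$.

- For $n\ge4$, impose $|\Lambda_k|\le\varepsilon$ for $k=3,4,5,6$. The volume is at least $c\varepsilon^4$.
- For $n=3$, impose $|\beta|\le\sqrt\varepsilon$ and $|\Lambda_3|,|\Lambda_4|,|\Lambda_5|\le\varepsilon$. Independence of $\mathbf1,\mathbf g_1,\mathbf g_2$ gives $\|b\|\le C\sqrt\varepsilon$, so $|\Lambda_6|\le C\varepsilon$. The volume is at least $c\varepsilon^{7/2}$.
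- For $n=2$, impose $|\beta|,|\Lambda_3|,|\Lambda_4|\le\varepsilon$. Then $\|b\|\le C\varepsilon$, so $|\Lambda_5|,|\Lambda_6|\le C\varepsilon$. The volume is at least $c\varepsilon^3$.
- For $n=1$, impose $\|r\|\le\varepsilon$. Since $\kappa=2$, the volume is at least $c\varepsilon^2$. ∎

## Appendix D: Proof of Theorem 2

Consider a point of $Z_0$ with $Ud_j\ne0$ for all $j$. Near it, $(\bar x,R,s)$ are local coordinates, where $\bar x=\pi(w)$. Let $v$ be the third row of $R$. Let $\varphi_j$ be the angle through which $\nu_j$ has turned from its base value, and let $\delta_j$ be the signed distance of image line $j$ from the origin. At the base point, write
$$Ud_j=l_jJ\nu_j,\qquad q_j=(v\cdot d_j)/l_j .$$

The first constraint in (2) reads $\nu_j\cdot(Rd_j)_{1:2}=\delta_j\,v\cdot d_j$. A general variation of the first two rows of $R$ is $\zeta_0JU+\zeta v^\top$, with $\zeta_0\in\mathbb R$ and $\zeta\in\mathbb R^2$. Also $\dot\delta_j=\nu_j\cdot(\dot{\bar x}+\dot sUP_j)$. Differentiating the constraint gives
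$$\dot\varphi_j=\zeta_0+q_j\,\nu_j\cdot(\dot{\bar x}-\zeta+\dot sUP_j).\tag{9}$$
For $j=1,2$, we have $q_j=(v\cdot d_j)/(u'\cdot d_j)$. Since $d_1,d_2$ are not parallel, $q_1\ne q_2$.

**Part (b).** Choose $u_0'\ne\pm\bar d_3$, and let $u_1'$ be its mirror image in the axis $\mathbb R\bar d_3$. Arrange that neither is orthogonal to $d_1$ or $d_2$.

The constraints from lines 1, 2, 3 have exactly four solutions, $\pm(e,u_0')$ and $\pm(e,u_1')$. Indeed, once the first row is $e$, line 3 fixes $u'\cdot\bar d_3$. At each solution $q_3\neq0$. By (9), the Jacobian of $(\varphi_1,\varphi_2,\varphi_3)$ in $(\zeta_0,\zeta)$ has determinant $\pm(q_1-q_2)q_3(\nu_3)_2\ne0$.

If $m=3$, then $y_0$ is regular. By (3), $\tilde\gamma$ is the maximum of the absolute values of two linear functionals of $r$, one for each pair $\pm U$.

If $m\ge4$, line 4 excludes $\pm(e,u_1')$, since $(u_0'-u_1')\cdot d_4\ne0$. Thus $Z_0=\{\pm U_0\}$. The map to $\xi$ is an immersion at both points, and the two local images coincide by the symmetry $U\mapsto-U$. So $y_0$ is regular, and again $\tilde\gamma$ involves two functionals.

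Lemma 3 now gives $\mathbb P(D>T)\ge cT^{-2}$. For $(n,m)=(0,3)$, we have $\kappa=1$, and the condition $\|r\|\le c/T$ gives the stronger bound.

**Part (a).** This time choose $u_0'=\pm\bar d_3$. Then $Z_0=\{\pm U_0\}$ and $q_3=0$. By Assumption 1, $q_1$ and $q_2$ are defined and nonzero. Using their values at $U_0$, set
$$\Psi=\frac{\varphi_2-\varphi_3}{q_2}-\frac{\varphi_1-\varphi_3}{q_1}=\sum_j\psi_j\varphi_j,$$
where $\psi_j=0$ for $j>3$. Equation (9) gives $d\Psi=h\,ds$ at $U_0$. The same holds at $-U_0$, where both $U$ and the $q_j$ change sign.

Since $q_1\ne q_2$, the functions $\bar x,s,\varphi_1,\varphi_2$ form five of six local coordinates. On the curve where they vanish, $U=\pm(e,u')$ and
$$\Psi=(1/q_1-1/q_2)\varphi_3.$$
Along this curve, line 3 has direction $(e\cdot d_3,u'\cdot d_3)$, and $|u'\cdot d_3|$ is maximal at the base point. So $\varphi_3$ has one sign. Replacing $u_0'$ by $-u_0'$ reverses that sign and preserves $q_1,q_2$. We choose $u_0'$ so that $\Psi\ge0$ on the curve. The mean value theorem then gives, near either base point,
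$$\Psi\ge hs-o(\|\bar x\|+|s|+|\varphi_1|+|\varphi_2|).\tag{10}$$

For small $\mu>0$, form $y_\mu$ by rotating segment $j$ of $y_0$ about the origin through the angle $-\mu\psi_j$. Its cost is exactly
$$F=2\omega_l\sum_j\sin^2(\varphi_j+\mu\psi_j)+H,$$
$$H=\omega_p\sum_i\|\pi(w+sRX_i)\|^2+2\omega_l\sum_j\delta_j^2.$$
Put $\Delta^2=H+2\omega_l\sum_j\varphi_j^2$. The functions $\delta_1,\delta_2,\delta_3$ vanish when $(\bar x,s)=0$ and have an invertible differential in $(\bar x,s)$. Hence
$$\Delta\ge c\Big(\|\bar x\|+|s|+\sum_j|\varphi_j|\Big).$$

Let $\mathcal U$ be a small compact neighborhood of $Z_0$ within $\{s\ge0\}$. As $\mu\to0$, all minimizers of $F$ on $\mathcal U$ approach $Z_0$. Compare such a minimizer with a base point, using $\sin^2(a+b)-\sin^2b=\sin a\sin(a+2b)$. By (10) and $s\ge0$,
$$0\ge\Delta^2+4\omega_l\mu\Psi-o(\Delta^2+\mu\Delta)\ge\Delta^2-o(\Delta^2+\mu\Delta).$$
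Thus $\Delta=o(\mu)$. In the local coordinates, every minimizer therefore satisfies
$$\partial_sF=4\omega_l\mu\,(h+o(1))+O(\Delta)>0.$$

Fix a sufficiently small $\mu$. By compactness, for all $y$ near $y_\mu$, every minimizer on $\mathcal U$ is still close to $Z_0$ and has $\partial_sF>0$. It must have $s=0$, since otherwise decreasing $s$ would lower the cost. By Lemmas 1 and 2, the constrained infimum equals the minimum on $\mathcal U$, and every minimizing sequence eventually lies in $\mathcal U$. Hence $s\to0$ along every such sequence. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** Take regular base data from Appendix C or from part (b) of Appendix D. The nearby data with $\|r\|\le\varepsilon$ have volume at least $c\varepsilon^\kappa$. For these data, $F_+^*\le F_0(\xi)\le C\varepsilon^2$ and $\tilde\gamma\le C\varepsilon$.

A stable output has cost at most $C\varepsilon^2$, so it lies near $Z_0$ by Lemma 2. Inequality (7) gives $cs^2\le C\varepsilon^2+C\varepsilon|s|$. Hence $\|\hat t\|\ge c/\varepsilon$.

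**Part (b).** Use the conventions of Appendix B. If the clipped output has $\|\hat t\|>T$, then the original output has $|s|\le C\varepsilon$ and $\tilde F\le C\varepsilon^2$. By Lemma 1, it is within $C\varepsilon$ of $\mathcal I_0$.

The projection of $\mathcal I_0$ to $(w,N_1,\dots,N_m)$ has an $\varepsilon$-net of at most $C\varepsilon^{-2-\min(m,3)}$ points. For $m\ge3$, this holds because $\dim\mathcal I_0=5$. For $m\le2$, it holds because the projection lies in the compact $(2+m)$-dimensional manifold defined by $N_j\perp w$.

At some net point, therefore,
$$\|w\times x_i^h\|\lesssim\varepsilon,\qquad|N_j\cdot p_{jk}^h|\lesssim\varepsilon .$$
Within $\|y\|\le\log T$, the first condition confines $x_i$ to a set of diameter $\lesssim\varepsilon$. The second forces $\|(N_j)_{1:2}\|\gtrsim1$ and confines $p_{jk}$ to a strip of width $\lesssim\varepsilon$. Each net point thus accounts for volume $\lesssim\varepsilon^{2n+2m}$. Summing over the net gives $\varepsilon^\kappa$, up to a power of $\log T$.

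**Part (c).** Suppose $\|y\|\le K$, the cost $\tilde F$ is small, and clipping is active. Move the world origin to $P$. Clipping then fixes $(R,w)$ and increases $s>0$ to $\hat s=\sqrt{\tilde F}/\lambda$.

The plane of the chosen line does not change. For every other line, $\|w\times Rd_j\|\ge c$, by the choice of $P$ and because the line directions are distinct. The normals $N_j$ of those lines, and the rays of all points, thus change by $O(\hat s)$.

Since $\tilde F$ is small, the fitted points lie in a bounded part of the image, and the fitted lines pass through it. Each residual therefore changes by $O(\sqrt{\tilde F})$. The clipped cost is at most $C\tilde F$, which proves stability. ∎
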